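# Undecidability of the Sufficiency of Cut-Generating Functions for Convex Mixed-Integer Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Cut-generating functions (CGFs) are sufficient for a disjunctive set $\{x\ge0: Ax\in B\}$ if every valid inequality $c^\top x\ge1$ equals or is dominated by one that a CGF produces. Kılınç-Karzan and Yang gave sufficient conditions and necessary conditions for this property and left a gap between them. We determine how far effective conditions can narrow the gap when the data are rational, the disjunctive set is nonempty, and $B\not\ni0$ consists of the mixed-integer points of a closed semialgebraic set $K$.

If $K$ is defined by convex polynomial inequalities and $B$ has at most one continuous coordinate, CGFs are always sufficient. With two continuous coordinates sufficiency is undecidable, already for convex quadratic inequalities, $A=I$ and a fixed dimension. It is also undecidable without continuous coordinates when $K$ is second-order cone representable. These lower bounds are tight. For convex $K$, one can decide whether a given cut with algebraic coefficients is generated, and if any cut is missed then an algebraic one is. Hence sufficiency is $\Pi^0_1$-complete for convex $K$. For the integer points of nonconvex quadratic systems it is $\Pi^1_1$-complete, and there is such an instance on which CGFs are insufficient although they generate every cut with computable coefficients.

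## 1 Introduction

This paper concerns the disjunctive sets
$$S(A,\mathbb R^n_+,B):=\{x\in\mathbb R^n_+ : Ax\in B\},$$
where $A$ is an $m\times n$ matrix and $B\subset\mathbb R^m$ is a closed set with $0\notin B$. We abbreviate this set to $S$ and assume that it is nonempty. A *cut* is an inequality $c^\top x\ge1$ valid for $S$. A *cut-generating function* (CGF) for $B$ is a function $\psi:\mathbb R^m\to\mathbb R$ that yields a valid inequality $\sum_i\psi(A_i)x_i\ge1$ for every choice of the columns $A_i$. A cut is *generated* if some CGF satisfies $\psi(A_i)\le c_i$ for all $i$, and *missed* otherwise. CGFs are *sufficient* if no cut is missed.

In the setting of mixed-integer linear programs, sufficiency was proved by Zambelli [22] for translated lattices and by Dey and Wolsey [8] for their intersections with rational polyhedra. Conforti et al. [6] treated general $B$ and found a missed cut. Cornuéjols, Wolsey and Yıldız [7] proved sufficiency whenever $B\subseteq\operatorname{cone}(A)$, and Kılınç-Karzan and Steffy [13] recovered this result through support functions.

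Kılınç-Karzan and Yang [14] went further by examining how $B\setminus\operatorname{cone}(A)$ approaches $\operatorname{cone}(A)$. Roughly, their sufficient condition asks for strict inequalities at the points and directions of approach, while their necessary condition asks for the weak ones. Their examples show that the equality cases can go either way. They also point out that their general test has to be applied to each inequality separately [14, Remark 3.13].

For one fixed cut, an exact reformulation is available: the cut is generated if and only if a certain norm penalty is exact (Lemma 2.1). Exactness is characterized by calmness [5, 19], and it is known for several classes of mixed-integer programs with linear constraints [4, 9]. Related results hold for the subadditive dual of a conic mixed-integer program [15, 18]. None of this says whether sufficiency, a statement about all cuts at once, can be recognized from the data. We therefore ask:

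(i) Can the gap in [14] be closed by a condition that an algorithm can check?

(ii) If not, does insufficiency at least always have a finite certificate?

We answer both questions for rational data, when $B$ is the set of mixed-integer points of a closed semialgebraic set $K$. Let $q$ be the number of continuous coordinates of $B$.

The answer to (i) is negative even for convex $K$, and the threshold is sharp. If $K$ is defined by convex polynomial inequalities and $q\le1$, CGFs are always sufficient (Theorem 3.2). For $q=2$ and convex quadratic inequalities, sufficiency is undecidable (Theorem 4.1). For $q=0$ it is undecidable once $K$ may be any closed second-order cone representable set (Theorem 4.4).

The answer to (ii) depends on convexity. For convex $K$, insufficiency is always witnessed by an algebraic cut, and each algebraic cut can be tested (Theorem 3.5). Thus the necessary conditions of [14] can be replaced by a procedure that detects every failure, whereas every effective sufficient condition leaves out some instances (Corollary 4.5). For nonconvex quadratic systems with $q=0$, sufficiency is $\Pi^1_1$-complete, and all missed cuts can be noncomputable (Theorem 4.7).

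The reductions use Hilbert's tenth problem, as in Jeroslow's theorem on integer programs with quadratic constraints [10]. The convex results do not follow from that theorem, since integer feasibility over convex semialgebraic sets is decidable, as Khachiyan and Porkolab showed [12]. Here the difficulty comes entirely from quantifying over the cuts.

As in [7, 14], sufficiency is meant cut by cut. We do not treat the version in [2, Remark 2.1], which concerns only the intersection of the generated cuts.

Section 2 fixes the notation and recalls the tools. Section 3 proves the positive results, and Section 4 proves the lower bounds.

## 2 Notation and Preliminaries

We write $\mathbb Z_{++}$ for the positive integers, $\mathbf 1$ for the all-ones vector, $\|\cdot\|$ for the Euclidean norm, and $u^2$ for the coordinatewise square of $u$. Following [14], we set $B_2:=B\setminus\operatorname{cone}(A)$.

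*Semialgebraic* always means definable with rational coefficients. A vector is *algebraic* if its entries are real algebraic numbers. We freely use effective quantifier elimination and exact arithmetic with algebraic numbers [3]. In particular, a nonempty semialgebraic set, or a nonempty fibre of one over an algebraic point, contains an algebraic point, and such a point can be computed.

### 2.1 Generated Inequalities and Penalties

We denote the inequality $c^\top x\ge c_0$ by $(c;c_0)$. The valid inequalities form a closed convex cone whose lineality space consists of the equations valid for $S$. An inequality is *extreme* if it spans an extreme ray of this cone modulo its lineality space.

A valid inequality $(c;c_0)$ is *generated* if there is a function $\psi:\mathbb R^m\to\mathbb R$ with $\psi(A_i)\le c_i$ for all $i$ such that $\sum_i\psi(A'_i)x_i\ge c_0$ is valid for $S(A',\mathbb R^{n'}_+,B)$ for all $n'$ and $A'$. For $c_0=1$ this is the definition above. The next lemma is the dual form of the support function description in [14].

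**Lemma 2.1.** *A valid inequality $(c;c_0)$ is generated if and only if there is $\rho\ge0$ such that*
$$c^\top x+\rho\|Ax-b\|_1\ge c_0\qquad\text{for all }x\ge0,\ b\in B. \tag{1}$$

*Proof.* Suppose $\psi$ generates the inequality. Apply it to $A'=[A,I,-I]$ at the feasible point $(x,(b-Ax)^+,(b-Ax)^-)$. This gives (1) with $\rho=\max_j|\psi(\pm e_j)|$.

Conversely, assume (1) and let $D=\{\lambda:A^\top\lambda\le c,\ \|\lambda\|_\infty\le\rho\}$. By linear programming duality, $D$ is nonempty and its support function is $\sigma(b)=\min_{x\ge0}\{c^\top x+\rho\|Ax-b\|_1\}$. This function is finite and sublinear, is at least $c_0$ on $B$, and satisfies $\sigma(A_i)\le c_i$. Hence it generates the inequality. ∎

**Corollary 2.2.** *Let $A=I$ and $B\subseteq\mathbb R^{n-1}_+\times(-\infty,0]$. A valid inequality $(c;c_0)$ is generated if and only if $c^\top b+\rho|b_n|\ge c_0$ holds on $B$ for some $\rho\ge0$. If $b_n\in\{0,-1\}$ on $B$, this happens exactly when $c^\top b$ is bounded below on $B_2$.*

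*Proof.* For necessity, put $x=(b_1,\dots,b_{n-1},0)$ in (1) and increase $\rho$ by $|c_n|$. For the converse, take $\psi(b)=c^\top b-\rho b_n$. The last assertion follows because $B\setminus B_2=S$. ∎

### 2.2 Instances and Diophantine Systems

An *instance* consists of a rational matrix $A$, a vector $f\in\mathbb Q^p$ and a closed semialgebraic set $K\subseteq\mathbb R^{p+q}$, with
$$B=K\cap\Lambda,\qquad \Lambda=(f+\mathbb Z^p)\times\mathbb R^q,\qquad 0\notin B,\qquad S\ne\emptyset .$$
All our lower bounds use $f=0$.

A property is $\Pi^0_1$ if its negation is computably enumerable. It is $\Pi^1_1$ if it can be written with one universal quantifier over the reals followed by an arithmetical formula. We call sufficiency *complete* for one of these classes on a family of instances if it agrees on the family with a property in the class, and every property in the class has a computable many-one reduction to it that uses only instances of the family.

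**Theorem 2.3** (Davis, Putnam, Robinson and Matiyasevich; see [17]). *For every computably enumerable $E\subseteq\mathbb Z_{++}^k$ there are $d\ge k$, integer matrices $L,L'$ and an integer vector $r$ such that $E$ is the projection onto the first $k$ coordinates of the solution set of*
$$Lu+L'u^2=r,\qquad u\in\mathbb Z^d_{++}. \tag{2}$$

The form (2) comes from the usual statement by Skolem's substitution. Write the polynomial equation with nonnegative coefficients on both sides, introduce a variable for each intermediate sum and product, and use $2ab=(a+b)^2-a^2-b^2$.

Take $E$ to be the halting set and append the equation $u_1=i$. This gives fixed $L,L'$ for which the unsolvability of (2), as a property of $r$, is $\Pi^0_1$-complete.

We also need a consequence of Lovász's description of maximal lattice-free convex sets [16]; see [2, Theorem 4.9].

**Theorem 2.4.** *If a convex subset of $\mathbb R^p$, $p\ge1$, has nonempty interior and contains no integer point, then $\pi^\top z$ is bounded on it for some nonzero $\pi\in\mathbb Z^p$.*

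## 3 Effective Conditions for the Sufficiency of CGFs on Convex Sets

We begin with a class in which nothing can be missed. The following lemma, and the device of discarding constraints along recession directions, belong to the theory of convex polynomial programs developed by Belousov and by Bank and Mandel; see [1].

**Lemma 3.1.** *Let $g$ be a convex polynomial with rational coefficients. Let $R(g)$ be the set of directions $\zeta$ for which $\nabla g(w)^\top\zeta$ is a nonpositive constant, independent of $w$. Then $R(g)$ is a rational polyhedral cone, and it is the recession cone of every nonempty sublevel set of $g$.*

*Proof.* Constancy of $\nabla g(\cdot)^\top\zeta$ is a system of rational linear equations in $\zeta$, and the constant is a rational linear form. This proves the first assertion. Clearly $R(g)$ consists of recession directions.

If $\zeta$ is a recession direction of a nonempty sublevel set, then $g$ is nonincreasing along $\zeta$ on every line [20, Theorem 8.6]. A nonincreasing convex polynomial in one variable is affine. Its slope is the value at $\zeta$ of the recession function of $g$, so it does not depend on the line [20, Theorem 8.5]. ∎

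A *fibre* of $B$ is a set obtained by fixing its first $p$ coordinates.

**Theorem 3.2.** *Consider an instance in which $K$ is defined by inequalities $g_j\le0$, where the $g_j$ are finitely many convex polynomials with rational coefficients. If all fibres of $B$ are polyhedra, and in particular if $q\le1$, then every valid inequality is generated.*

*Proof.* Fix a valid inequality $(c;c_0)$, with real coefficients. Write $w=(b,x,s)$ and $\ell(w)=c^\top x$. For a finite set $\mathcal H$ of rational convex polynomials in $w$, let
$$P(\mathcal H)=\{w: b\in\Lambda,\ s\ge0,\ g(w)\le0\ \ \forall g\in\mathcal H\}.$$

*Claim.* Suppose that $P(\mathcal H)\cap\{s=0\}$ is nonempty and that $\ell\ge c_0$ on it. Then there are $\rho_0\ge0$ and a bounded set $Q\subseteq P(\mathcal H)$ such that, for every $w\in P(\mathcal H)$ with $\ell(w)+\rho_0s<c_0$, some point of $Q$ has the same values of $\ell$ and $s$ as $w$.

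We use induction on $|\mathcal H|$. Let $R$ be the cone of directions $\zeta$ with $\zeta_s=0$ that lie in $R(g)$ for all $g\in\mathcal H$. Adding an integer vector of $R$ preserves $P(\mathcal H)\cap\{s=0\}$, so $\ell\ge0$ on $R$. Thus $R_0=R\cap\ker\ell$ is a face of $R$, and it is generated by integer vectors.

Suppose first that some $g\in\mathcal H$ has negative slope along an integer vector $\zeta\in R_0$. Adding a large integer multiple of $\zeta$ moves any point of $P(\mathcal H\setminus\{g\})$ into $P(\mathcal H)$ without changing $\ell$ or $s$. Hence the induction hypothesis applies to $\mathcal H\setminus\{g\}$. The set that it provides is bounded, so a single multiple of $\zeta$ moves all of it into $P(\mathcal H)$. This gives $Q$.

Otherwise all $g\in\mathcal H$ are constant along $R_0$, and $R_0$ is a rational subspace. This includes the case $\mathcal H=\emptyset$. Consider the closed convex sets
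$$T_\rho=\{w\in R_0^\perp: s\ge0,\ \ell(w)+\rho s\le c_0,\ g(w)\le0\ \ \forall g\in\mathcal H\},$$
which decrease with $\rho$. If all were unbounded, their recession cones would share a unit vector $\zeta\in R_0^\perp$. From $\zeta_s\ge0$ and $\ell(\zeta)+\rho\zeta_s\le0$ for all $\rho$, we would get $\zeta_s=0$ and $\ell(\zeta)\le0$. Lemma 3.1 would then give $\zeta\in R_0$, a contradiction.

So some $T_{\rho_0}$ is bounded. Every point $w$ considered in the claim lies in $T_{\rho_0}+R_0$. Subtracting an integer vector of $R_0$ moves it into $T_{\rho_0}+\Pi$, where $\Pi$ is the parallelepiped spanned by an integer basis of $R_0$. Taking $Q=P(\mathcal H)\cap(T_{\rho_0}+\Pi)$ proves the claim.

Apply the claim to the system $b\in K$, $x\ge0$, $\|Ax-b\|_1\le s$, with the last constraint written as linear inequalities. Since the fibres are polyhedra, $Q$ is covered by finitely many polyhedra
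$$P_F=\{(b,x,s):b\in F,\ x\ge0,\ \|Ax-b\|_1\le s\},$$
where each $F\subseteq B$ is a nonempty polytope.

Represent each $P_F$ by finitely many generating points and directions. A generating point with $s=0$ has $x\in S$, so it satisfies $\ell\ge c_0$. A generating direction with $\zeta_s=0$ has $\zeta_b=0$, $\zeta_x\ge0$ and $A\zeta_x=0$, so $\ell(\zeta)\ge0$ because $S\ne\emptyset$. The remaining generators have a positive $s$-coordinate. Therefore $\ell+\rho s\ge c_0$ holds on every $P_F$ for some $\rho\ge\rho_0$. By the claim it holds on $P(\mathcal H)$, which is (1). ∎

We now allow any convex $K$. To pass from real cuts to algebraic ones, we must preserve certain irrationality conditions along with semialgebraic ones. Call $X\subseteq\mathbb R^n$ *admissible* if
$$X=\{c: G(c)\pi\ne0\ \text{ for all }\pi\in\mathbb Q^k\setminus\{0\}\}$$
for some $k$ and some semialgebraic map $G:\mathbb R^n\to\mathbb R^{k\times k}$. Semialgebraic sets are admissible, by using indicator functions. Finite intersections of admissible sets are admissible, by using block-diagonal matrices. The next lemma is a specialization argument of a standard kind.

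**Lemma 3.3.** *Every nonempty admissible set contains an algebraic point.*

*Proof.* Let $c^*\in X$ and $\theta^*=(c^*,G(c^*))\in\mathbb R^N$. Let $\Gamma$ consist of the points of the graph of $G$ that satisfy every rational polynomial equation satisfied by $\theta^*$. By Hilbert's basis theorem, $\Gamma$ is semialgebraic.

Let $t^*$ be a maximal algebraically independent subfamily of the coordinates of $\theta^*$. If it is empty, we are done. Otherwise, the projection of $\Gamma$ onto these coordinates contains an open box around $t^*$, because no nonzero rational polynomial vanishes at $t^*$.

Form the product of $y-a^\top\xi$ over all tuples $\xi$ in which $\xi_i$ is a conjugate of $\theta_i^*$ over $\mathbb Q(t^*)$. It is a polynomial in $(a,y)$ over $\mathbb Q(t^*)$, monic in $y$. Clearing denominators gives $H\in\mathbb Q[a,t,y]$ such that, for every $a\in\mathbb Q^N$,
$$H(a,\cdot,\cdot)\not\equiv0\qquad\text{and}\qquad H(a,t^*,a^\top\theta^*)=0 .$$

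Choose an algebraic $\bar t$ in the box so that each $\bar t_i$ has degree greater than $\deg H$ over $\mathbb Q(\bar t_1,\dots,\bar t_{i-1})$. Then no nonzero rational polynomial of degree at most $\deg H$ vanishes at $\bar t$. Let $\bar\theta=(\bar c,G(\bar c))$ be an algebraic point of $\Gamma$ over $\bar t$.

Suppose $a\in\mathbb Q^N$ and $a^\top\theta^*\ne0$. Write $H(a,t,y)=y^jH_a(t,y)$ with $H_a(t,0)\not\equiv0$. Then $H_a(t^*,a^\top\theta^*)=0$, and the definition of $\Gamma$ gives $H_a(\bar t,a^\top\bar\theta)=0$. Since $H_a(\bar t,0)\neq0$, we conclude that $a^\top\bar\theta\ne0$. For rational $\pi$, each entry of $G(c)\pi$ is a rational linear form in $(c,G(c))$. Hence $\bar c\in X$. ∎

For $M\subseteq\mathbb R^p\times\mathbb R^n\times\mathbb R_+$, define
$$C_\rho(c)=\{z:\exists (x,s)\text{ with }(z,x,s)\in M,\ c^\top x+\rho s<1\},$$
$$\Phi(M)=\{c: C_\rho(c)\cap\mathbb Z^p\ne\emptyset\text{ for all }\rho\ge0\}.$$
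The sets $C_\rho(c)$ decrease with $\rho$. We analyze them by branching on flat directions, as in [12], but for all $\rho$ at once.

**Lemma 3.4.** *Let $M$ be convex and semialgebraic.*

(i) *Every $c\in\mathbb R^n$ lies in an admissible set that is contained in $\Phi(M)$ or disjoint from it.*

(ii) *Given $M$ and an algebraic $c$, one can decide whether $c\in\Phi(M)$.*

*Proof.* We use induction on $p$. For $p=0$, the set $\Phi(M)$ is semialgebraic. For $p\ge1$, a primitive $\pi\in\mathbb Z^p$ and $j\in\mathbb Z$, let $M_{\pi,j}$ be the slice of $M$ given by $\pi^\top z=j$. After a unimodular change of coordinates it has $p-1$ integer coordinates, so the induction hypothesis applies to it.

Suppose that the projection of $M$ onto the $z$-space has empty interior. Then we can compute a hyperplane with algebraic coefficients that contains it. Expand the equation of this hyperplane in a $\mathbb Q$-basis of the field generated by its coefficients. This yields an equation $\pi^\top z=j$, with $\pi$ primitive and $j$ rational, that all integer points of the hyperplane satisfy. Thus $\Phi(M)=\Phi(M_{\pi,j})$ if $j\in\mathbb Z$, and $\Phi(M)=\emptyset$ otherwise.

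Now suppose that the projection has nonempty interior. Then so does every nonempty $C_\rho(c)$. Indeed, choose points of $M$ that project to the vertices of a $p$-simplex, and contract them toward a point of $M$ satisfying the strict inequality. Define
$$U(c)=\{\pi\in\mathbb R^p:\pi^\top z\text{ is bounded on }C_\rho(c)\text{ for some }\rho\}.$$
This is a linear subspace, and the orthogonal projector $G(c)$ onto $U(c)^\perp$ is semialgebraic in $c$. Hence $X=\{c:U(c)\cap\mathbb Q^p=\{0\}\}$ is admissible. For $c\in X$, every $C_\rho(c)$ is nonempty, since otherwise $U(c)=\mathbb R^p$. Theorem 2.4 then gives $X\subseteq\Phi(M)$.

If $c\notin X$, there are a primitive $\pi$ and integers $\rho_0,J\ge0$ such that $|\pi^\top z|\le J$ on $C_{\rho_0}(c)$. The vectors $c'$ with this same property form a semialgebraic set $X_0$. By monotonicity in $\rho$,
$$X_0\cap\Phi(M)=X_0\cap\bigcup_{|j|\le J}\Phi(M_{\pi,j}).$$
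Intersecting $X_0$ with the admissible sets around $c$ supplied for these finitely many slices proves (i).

For algebraic $c$, we can compute equations for $U(c)$ with algebraic coefficients. Expanding them in a $\mathbb Q$-basis determines $U(c)\cap\mathbb Q^p$. If this space is nonzero, we choose $\pi$ in it and find $\rho_0$ and $J$ by search. The recursion is therefore effective, which proves (ii). ∎

**Theorem 3.5.** *For instances with convex $K$, the following hold.*

(i) *Given an algebraic $c$, one can decide whether $c^\top x\ge1$ is a cut, and whether it is generated.*

(ii) *If some cut is missed, then some cut with algebraic coefficients is missed.*

*Consequently, there is an algorithm that, on such an instance, halts if and only if CGFs are insufficient, and in that case returns a missed cut.*

*Proof.* Let
$$M=\{(z,x,s):\exists\, b=(f+z,y)\in K\text{ with }x\ge0,\ \|Ax-b\|_1\le s\},\qquad M^0=M\cap\{s=0\}. \tag{3}$$
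Both sets are convex and semialgebraic. The vector $c$ gives a cut exactly when $c\notin\Phi(M^0)$. By Lemma 2.1, the missed cuts form the set $\Phi(M)\setminus\Phi(M^0)$. Lemma 3.4(ii) gives (i). By Lemma 3.4(i), the set of missed cuts is a union of admissible sets, so Lemma 3.3 gives (ii). The algorithm tests all algebraic vectors in turn. ∎

## 4 Lower Bounds for the Sufficiency of CGFs

We show that the hypotheses of Theorem 3.2 can be relaxed in three ways, each of which leads to an undecidable problem. Through Corollary 4.5, $L$ and $L'$ are the fixed matrices chosen after Theorem 2.3, so the dimensions of the instances are fixed.

The first construction uses two continuous coordinates. On the square $0\le w,s\le1$, the inequality $w^2\le h+s$ is redundant when $h\ge1$. When $h=0$, it describes a region tangent to the line $s=0$. We arrange that $h=0$ occurs precisely at the solutions of (2).

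**Theorem 4.1.** *From $r$ one can compute an instance with $A=I$ and $q=2$, defined by linear and convex quadratic inequalities with integer coefficients, with the following properties.*

(i) *If (2) has no solution, every valid inequality is generated. This remains true when $I$ is replaced by any rational matrix for which $S\ne\emptyset$.*

(ii) *If (2) has a solution, an extreme cut is missed.*

*Proof.* Put $h=e+\sum_i(v_i-u_i^2)$, a concave quadratic function. Let $B$ consist of the points $b=(t,u,v,e,w,-s)\in\mathbb Z^{2d+2}\times\mathbb R^2$ that satisfy
$$t=1,\qquad u\ge\mathbf 1,\qquad u^2\le v,\qquad \|Lu+L'v-r\|_\infty\le e,$$
$$0\le w\le1,\qquad 0\le s\le1,\qquad w^2\le h+s .$$
Then $0\notin B$. The set $S=B\cap\{s=0\}$ is nonempty, because $e$ can be taken large. On $B$, the value of $h$ is a nonnegative integer. It is zero exactly when $e=0$, $v=u^2$ and $u$ solves (2).

If (2) has no solution, then $h\ge1$ on $B$. Every nonempty fibre is then a square, and Theorem 3.2 gives (i).

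Now let $u^*$ solve (2), and put $b^*=(1,u^*,(u^*)^2,0,0,0)\in S$. Since $h$ is an integer, every point of $S$ satisfies
$$w\le\min\{1,\sqrt h\}\le h\le e+\sum_i\big(v_i-2u_i^*u_i+(u_i^*)^2\big).$$
Thus some valid inequality $(c;c_0)$ is tight at $b^*$ and has $c_w<0$.

We may take this inequality to be extreme. Indeed, the valid inequalities tight at $b^*$ form a closed face of the cone of valid inequalities. Modulo equations, this face is pointed, and so it is generated by its extreme rays. No valid equation involves $w$, because $S$ contains segments parallel to the $w$-axis. Hence one of these extreme rays has $c_w<0$. Adding a multiple of the equation $t=1$ makes $c_0=1$.

For $0<\delta\le1$, changing $(w,s)$ in $b^*$ to $(\delta,\delta^2)$ gives a point $b\in B$ with
$$c^\top b+\rho|b_n|=1+c_w\delta+(\rho-c_n)\delta^2 .$$
For every $\rho$, this is less than $1$ when $\delta$ is small. By Corollary 2.2, the cut is missed. ∎

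**Remark 4.2.** Theorem 4.1 gives undecidability whether one asks for the extreme cuts, all cuts or all valid inequalities. It also does so whether $A$ is fixed or ranges over the rational matrices with $S\neq\emptyset$.

Moreover, all of its instances with $A=I$ lie in the gap of [14]. Here $\operatorname{cl}(B_2)\cap\mathbb R^n_+=S$. The sufficient condition [14, Proposition 3.11] forces $c^\top b>1$ on this set, so it applies to no cut that is tight at a point.

Since $c^\top b\ge1$ on $S$, the obstruction in [14, Corollary 4.4] would require a limit $\bar b=\lim\lambda_kb^k\ge0$ with $\lambda_k>0$, $b^k\in B_2$ and $c^\top\bar b<0$. The first coordinate gives $\lambda_k\to\bar b_1$. If $\bar b_1>0$, then $\bar b/\bar b_1\in S$, so $c^\top\bar b>0$. If $\bar b_1=0$, then $c^\top\bar b\ge0$, because $B$ lies within distance $2$ of $S$ and hence $c^\top b$ is bounded below on $B$. So that obstruction never occurs. ◇

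The second construction has no continuous coordinates. It rests on a convex set that protrudes from the integer hull of a paraboloid exactly when (2) is solvable. Let $\Delta\ge1$ be an integer that bounds the $\ell_1$-norms of the rows of $[L,L']$. Put $\varepsilon=1/(2\Delta)$ and $\kappa=\varepsilon^2/2$, and define
$$P=\{(z,y)\in(\tfrac12\mathbf 1+\mathbb Z^d_+)\times\mathbb Z:\ y\ge\|z\|^2-d/4\},$$
$$Q=\{(z,y): z\ge\tfrac12\mathbf 1,\ \exists v\ge z^2\text{ with }Lz+L'v=r,\ \|(\mathbf 1^\top v,\varepsilon z)\|\le y+\kappa\}.$$
For each $u\in\mathbb Z^d_{++}$, the inequality
$$y-2u^\top z+\|u\|^2\ge0 \tag{4}$$
is valid on $P$, since its left side is at least $\|z-u\|^2-d/4\ge0$ there.

**Lemma 4.3.** *If (2) has no solution, then $Q\subseteq\operatorname{conv}(P)$. If $u$ solves (2), then $(u,\|u\|^2-\gamma)\in Q$ for all small $\gamma>0$.*

*Proof.* For the second assertion, take $v=u^2$ and note that
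$$\|(\mathbf 1^\top v,\varepsilon u)\|^2=(\|u\|^2+\kappa)^2-\kappa^2<(\|u\|^2+\kappa)^2 .$$

For the first, let $(z,y)\in Q$ with witness $v$. Choose $u\in\mathbb Z^d_{++}$ such that $z$ lies in the cube $u+[-\frac12,\frac12]^d$. Above each corner of this cube, $P$ has a point at which (4) is tight. Also, $P$ is closed under increasing $y$ by one. Hence $(z,y)\in\operatorname{conv}(P)$ if it satisfies (4).

Suppose that it violates (4). Put
$$\nu=\|z\|\ge\tfrac12,\qquad \delta=\|z-u\|,\qquad \eta=\mathbf 1^\top v-\nu^2\ge0,\qquad N=\nu^2+\kappa .$$
Then $0\le y+\kappa<N-\delta^2$, and therefore
$$N^2-\kappa^2+2\nu^2\eta\ \le\ (\nu^2+\eta)^2+2\kappa\nu^2\ <\ (N-\delta^2)^2\ \le\ N^2-\nu^2\delta^2 .$$
It follows that $\nu\delta<\kappa$, $\delta<2\kappa$ and $\eta<2\kappa^2$. As $\kappa\le1/8$, for each $i$ we get
$$|z_i-u_i|<2\kappa,\qquad |v_i-u_i^2|\le\eta+\delta(2\nu+\delta)<3\kappa .$$
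Thus the integer vector $Lu+L'u^2-r$ has maximum norm at most $3\kappa\Delta<1$, so $u$ solves (2). ∎

**Theorem 4.4.** *From $r$ one can compute an instance with $A=I$ and $q=0$ on which CGFs are sufficient if and only if (2) has no solution. Its set $K$ is closed, and is the projection of a set defined by second-order cone constraints with rational data.*

*Proof.* We use coordinates $b=(t,\xi,y,\omega,-s)\in\mathbb R^{d+4}$ and abbreviate $z=\xi+\frac t2\mathbf 1$. Let $K$ consist of the points with $t\ge1$, $\xi\ge0$, $y\ge0$ and $0\le s\le1$ for which some $v\in\mathbb R^d_+$ and $\theta\ge0$ satisfy
$$\|(t,\xi,y,v,\theta)\|^2\le\omega,\qquad (t-1)^2\le s\omega,\qquad \theta^2\le(1-s)\omega,\qquad \|z\|^2\le t(y+dt/4),$$
$$z^2\le tv,\qquad \|Lz+L'v-tr\|_\infty\le\theta,\qquad \|(\mathbf 1^\top v,\varepsilon z)\|\le y+\kappa t+\theta .$$
These are linear, second-order cone and rotated second-order cone constraints. The first one bounds $(v,\theta)$ in terms of $\omega$, so $K$ is closed. Let $B=K\cap\mathbb Z^{d+4}$, which does not contain $0$.

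On $S$ we have $s=0$, which forces $t=1$ and $(z,y)\in P$. Every point of $P$ arises in this way: take $v=z^2$, then $\theta$ large, then $\omega$ large. On $B_2$ we have $s=1$, which forces $\theta=0$ and $(z,y)/t\in Q$.

Assume that (2) has no solution, and let $c^\top b\ge1$ be a cut. Since $\omega$ can always be increased, $c_\omega\ge0$. If $c_\omega>0$, the first constraint shows that $c^\top b$ is bounded below on $B$. If $c_\omega=0$, then $c^\top b=\varphi(t,z,y)-c_ns$ for a linear form $\varphi$ that is at least $1$ on $\{1\}\times P$. By Lemma 4.3, $\varphi\ge1$ on $\{1\}\times Q$, so $\varphi\ge t>0$ on $B_2$. In both cases Corollary 2.2 shows that the cut is generated.

Now let $u$ solve (2), and take a rational $\gamma\in(0,1/4]$ as in Lemma 4.3. By (4),
$$t+\frac2\gamma\big(y-2u^\top z+\|u\|^2t\big)\ge1$$
is a cut. For every even $t>0$ with $\gamma t\in\mathbb Z$, the set $B_2$ contains a point with $z=tu$ and $y=t(\|u\|^2-\gamma)$: take $v=tu^2$, $\theta=0$ and $\omega$ large. The left side of the cut equals $-t$ at this point. By Corollary 2.2, the cut is missed. ∎

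**Corollary 4.5.** *Sufficiency of CGFs is $\Pi^0_1$-complete on the instances with convex $K$, and already on each of the families in Theorems 4.1 and 4.4. On each of these two families, the following hold.*

(i) *Any algorithm that certifies sufficiency only when it holds fails to certify some instance on which it holds.*

(ii) *No computable function of the instance bounds the encoding length of a shortest missed algebraic cut whenever one exists.*

*Proof.* Theorem 3.5 gives membership in $\Pi^0_1$, and Theorems 4.1 and 4.4 give hardness. If (i) failed, the complement of the halting set would be computably enumerable. If (ii) failed, finitely many applications of Theorem 3.5(i) would decide sufficiency. ∎

Finally, we drop convexity and show that algebraic witnesses then need not exist. A *tree* is a nonempty set of finite sequences of positive integers that is closed under taking initial segments. We encode trees by nested intervals, a customary device in descriptive set theory [11].

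For each finite sequence $\tau$, define an affine function $\beta_\tau(\alpha)=\lambda_\tau\alpha-\mu_\tau$ by
$$\beta_\emptyset(\alpha)=\alpha-2,\qquad \beta_{\tau j}=2^{j+2}\beta_\tau-3\quad(j\ge1).$$
The coefficients are integers with $\lambda_\tau\ge1$ and $\mu_\tau\ge2$. For a tree $T$ and $\alpha>0$, put
$$a^\tau=(|\tau|+1)\,(\lambda_\tau^2,\ \lambda_\tau\mu_\tau,\ \mu_\tau^2-1)\in\mathbb Z^3_{++},\qquad E_T=\{a^\tau:\tau\in T\},\qquad c^\alpha=(\alpha^2,-2\alpha,1).$$

**Lemma 4.6.** *A tree $T$ has an infinite branch if and only if $(c^\alpha)^\top a$ is unbounded below on $E_T$ for some $\alpha>0$. If this holds for a computable $\alpha$, then $T$ has a computable infinite branch.*

*Proof.* Let $I_\tau=\{\alpha:|\beta_\tau(\alpha)|<1\}$. Then $I_\emptyset=(1,3)$ and
$$I_{\tau j}=\{\alpha:2^{-j-1}<\beta_\tau(\alpha)<2^{-j}\}.$$
For fixed $\tau$, the intervals $I_{\tau j}$ are disjoint, and their closures lie in $I_\tau$. Moreover,
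$$(c^\alpha)^\top a^\tau=(|\tau|+1)\big(\beta_\tau(\alpha)^2-1\big). \tag{5}$$

Along an infinite branch, the intervals have a common point $\alpha$. At every node $\tau$ of the branch we have $|\beta_\tau(\alpha)|\le1/2$, so (5) tends to $-\infty$.

Conversely, if (5) is unbounded below on $T$, then $\alpha\in I_\tau$ for infinitely many $\tau\in T$. By disjointness these nodes are pairwise comparable, so they determine an infinite branch. The successor of $\tau$ on this branch is given by the unique $j$ with $\alpha\in I_{\tau j}$. These intervals are open and have rational endpoints, so $j$ can be found by search when $\alpha$ is computable. ∎

**Theorem 4.7.** *Sufficiency of CGFs is $\Pi^1_1$-complete on the family of all instances. It is already $\Pi^1_1$-complete for instances of a fixed dimension with $A=I$ and $q=0$ that are defined by linear and quadratic constraints with integer coefficients. On one such instance an extreme cut is missed, while every cut with computable coefficients is generated.*

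*Proof.* The description of the missed cuts as $\Phi(M)\setminus\Phi(M^0)$, with $M$ and $M^0$ from (3), does not use convexity. Membership of $c$ in $\Phi(M)$ or $\Phi(M^0)$ is expressed by quantifiers over integer $\rho$ and $z$, followed by polynomial sign conditions. It is therefore arithmetical in $c$, and sufficiency is $\Pi^1_1$.

By Kleene's normal form [21, Chapter 16], there is a uniformly computable sequence of trees $T_1,T_2,\dots$ such that the set of $i$ for which $T_i$ has no infinite branch is $\Pi^1_1$-complete. Apply Theorem 2.3 to $\{(a,i):a\in E_{T_i}\}$. Let $W_i$ be the set of solutions of the resulting system (2) with $u_4=i$. Its projection onto the first three coordinates is the nonempty set $E_{T_i}$.

Let $B$ consist of the integer points $(a,u,\omega,-s)$ that satisfy
$$a\ge0,\qquad a_3\ge1,\qquad u\in W_i,\qquad \omega\ge0,\qquad 0\le s\le1,$$
$$a_2^2\le a_1(a_3-1)+s\omega,\qquad s(a_j-u_j)=0\quad(j=1,2,3).$$
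All constraints have degree at most two, and $0\notin B$. We have
$$S=S_0\times W_i\times\mathbb Z_+\times\{0\},\qquad S_0=\{a\in\mathbb Z^3_+:a_3\ge1,\ a_2^2\le a_1(a_3-1)\}.$$
The projection of $B_2$ onto the coordinates $a$ is $E_{T_i}$.

Suppose that $T_i$ has an infinite branch, and take $\alpha$ from Lemma 4.6. On $S_0$ we have
$$\alpha^2a_1+(a_3-1)\ge2\alpha\sqrt{a_1(a_3-1)}\ge2\alpha a_2,$$
so $(c^\alpha)^\top a\ge1$ is a cut. It is missed by Corollary 2.2.

Conversely, suppose that a cut $c$ is missed. Since $S$ is a product, each block of $c$ is bounded below on its own factor. The $u$-block and the $\omega$-block are then bounded below on $B_2$ as well. By Corollary 2.2, the block $(c_1,c_2,c_3)$ is unbounded below on $E_{T_i}$.

The set $S_0$ contains $(k\lambda^2,k\lambda\mu,k\mu^2+1)$ for all $k,\lambda,\mu\in\mathbb Z_+$. Hence every $(c_1,c_2,c_3)$ that is bounded below on $S_0$ satisfies
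$$c_1+c_2\beta+c_3\beta^2\ge0\qquad\text{for all }\beta\ge0. \tag{6}$$
In particular $c_1,c_3\ge0$. As $E_{T_i}\subset\mathbb R^3_+$, we must have $c_2<0$, and then (6) gives $c_3>0$. Put $\alpha=-c_2/(2c_3)$. Taking $\beta=\alpha$ in (6) gives $(c_1,c_2,c_3)\ge c_3c^\alpha$, so $(c^\alpha)^\top a$ is also unbounded below on $E_{T_i}$. By Lemma 4.6, $T_i$ has an infinite branch, and it has a computable one if $c$ is computable. This proves completeness.

The property that $T_i$ has a computable infinite branch is arithmetical in $i$, whereas a $\Pi^1_1$-complete set is not arithmetical. So some $T_i$ has an infinite branch but no computable one. On the corresponding instance, all computable cuts are generated, and some cut $(c^\alpha)^\top a\ge1$ is missed.

It remains to see that this cut is extreme. Write it as a sum of two valid inequalities. Both are tight on $\{(0,0,1)\}\times W_i\times\mathbb Z_+\times\{0\}$. Hence, modulo valid equations, both involve only $a$ and are tight at $(0,0,1)$. Their polynomials in (6) are nonnegative on $\mathbb R_+$ and sum to $(\beta-\alpha)^2$. Each therefore has a double root at $\alpha>0$, and is a nonnegative multiple of $(\beta-\alpha)^2$. ∎

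**Remark 4.8.** Omit the coordinates $u$ and $\omega$, and take $B=(S_0\times\{0\})\cup(E_T\times\{-1\})$ for an arbitrary tree $T$. The same proof shows that, for $A=I$, CGFs are sufficient exactly when $T$ has no infinite branch. The map $T\mapsto B$ is Borel, and the set of trees without infinite branches is not Borel [11, Theorem 27.1]. Hence the sets $B\subseteq\mathbb Z^4\setminus\{0\}$ for which $S(I,\mathbb R^4_+,B)$ is nonempty and CGFs are sufficient do not form a Borel family. In other words, even without any requirement of computability, sufficiency for general $B$ cannot be characterized by countable conjunctions, countable disjunctions and negations of membership tests on $B$. ◇
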